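# Nearly Quadratic and Additive Approximation Schemes for Max Φ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problems in Malmström's class Max Φ maximize a linear functional in $n$ integer variables under upper bounds and one *h-monotone* constraint, which need not be linear. His main theorem states that each of them has an FPTAS. We strengthen this in two ways.

First, we give a randomized scheme that reaches relative error $\varepsilon$ with probability at least $2/3$. It uses $\tilde O(n+\varepsilon^{-2})$ evaluations of the constraints and arithmetic operations on numbers and vectors. For $n\ge 1/\varepsilon$ we prove that this is optimal, up to logarithmic factors, among algorithms that treat the constraints as a black box.

Second, we give a deterministic fully polynomial scheme whose error is at most $\varepsilon$ times the largest coefficient of the objective, however large the optimum is. This second result extends to minimization under an h-monotone covering constraint.

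## 1 Introduction

A syntactic criterion for approximability provides one algorithm for a whole class of problems. Once such a criterion is known, two questions remain. How fast can the common algorithm be, and how small can its error be made?

Papadimitriou and Yannakakis [18] found criteria of this kind for constant relative error. Working with the weighted structures of Grädel and Gurevich [12], Malmström [16] found one for fully polynomial-time approximation schemes (FPTAS). His class Max Φ contains the problems of the form

$$\mathrm{opt}(\mathfrak D)=\max_f\{L(\mathfrak D,f): G(\mathfrak D,f)\le B(\mathfrak D)\ \wedge\ (\mathfrak D,f)\models\psi\}.$$

Here $L$ is linear and $\psi$ bounds the values of $f$. The invariant $G$ is h-monotone: it is strictly increasing, and $G(f)\le G(g)$ remains true when the same function is added to $f$ and $g$. The main theorem of [16] gives each such problem an FPTAS, with no explicit exponent.

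If $G$ is linear, the problem is Knapsack. The classical schemes for it [14,15] take time $\tilde O(n+\varepsilon^{-4})$. A long line of work led to the deterministic bound $\tilde O(n+\varepsilon^{-2})$ of Chen, Lian, Mao and Zhang [4] and of Mao [17]. The matching lower bound was conditional on the hardness of $(\min,+)$-convolution [7]. That hypothesis has since been refuted, and for polynomially bounded integer data the exponent is now below two [5,21].

These results do not cover Max Φ. Their exchange arguments add, subtract and average weights. An h-monotone invariant need not even allow cancellation: $G(f+h)\le G(g+h)$ does not imply $G(f)\le G(g)$. It only defines a totally ordered commutative monoid, and such monoids can be far from numerical [11]. Recent work on optimization by comparisons [6] assumes hidden real weights. The general frameworks for approximation schemes [9,13,20] aim at polynomial bounds. To our knowledge, no bound close to $n+\varepsilon^{-2}$ was known for Max Φ.

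Let $n$ be the number of values that make up $f$. Let $p_{\max}$ be the largest coefficient of $L$ at a variable that can be nonzero. We call an algorithm *generic* if it learns about the constraints only by evaluating them. A *step* is an evaluation or an elementary operation on numbers or vectors (Definition 3). Sections 3 to 5 establish the following.

**Theorem.**

1. *Every problem in* Max Φ *has a generic randomized scheme that makes $\tilde O(n+\varepsilon^{-2})$ steps and has relative error at most $\varepsilon$ with probability at least $2/3$.*
2. *For $n\ge1/\varepsilon$, every generic algorithm for* Max Φ *with this guarantee needs $\Omega(n+\varepsilon^{-2})$ evaluations.*
3. *Every problem in* Max Φ *has a deterministic scheme with absolute error at most $\varepsilon p_{\max}$, whose running time is polynomial in the size of the input and $1/\varepsilon$.*

The lower bound is unconditional. Thus the quadratic bound for Knapsack extends to the whole class, while the subquadratic one has no generic extension. For $n$ much smaller than $1/\varepsilon$ our bounds do not match.

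Part 3 implies Malmström's theorem, since $p_{\max}\le\mathrm{opt}$. The ratio $\mathrm{opt}/p_{\max}$ can be exponential, so part 3 does not follow by rescaling $\varepsilon$. The absolute error stated in [16, Theorem 16] is $(2n+2)p_{\max}$. Errors of the form $\varepsilon p_{\max}$ were studied for scheduling in [2]. We do not rely on the proof of the main theorem in [16].[^1]

We borrow several tools:

- binary splitting and the separation of small items [14,15];
- profit classes [3];
- random partitions and two-level colour coding [1,8];
- approximation of convex curves by few chords [10];
- the description of a solution by its deviation from the greedy one [19].

The use of convex hulls to keep rounding errors from accumulating is due to Mao [17].

The main new step is Lemma 8. We attach approximate numerical weights to $G$. If a solution can be made noticeably lighter at little loss, these weights suffice. If not, its parts lie near the tops of long plateaus of the weight function. On such plateaus a sparse set of candidates, chosen by exact comparisons, suffices.

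[^1]: Its last step uses an inequality $L(f^*)\le L(f^*_\delta)+L(f^*_r)$ that fails for two objects of profit 1, sizes 1 and $B$, and unlimited supply, when $B$ is large. Part 3 therefore also repairs that proof.

## 2 Preliminaries

### 2.1 The class Max Φ

An *arithmetical structure* $\mathfrak D=(A,\mathfrak N,W)$ consists of a finite set $A$, the natural numbers with polynomial-time operations, and finitely many weight functions $A^k\to\mathbb N$. A *numerical invariant* maps structures to natural numbers and respects isomorphisms.

Solutions are functions $f:A^m\to\mathbb N$. We regard them as vectors in $\mathbb N^n$ with $n=|A|^m$, ordered coordinatewise by $\le$. We write $\chi_a$ for a unit vector and $|f|$ for the sum of the coordinates. We omit $\mathfrak D$ once it is fixed. Logarithms are binary unless a base is shown.

**Definition 1 ([16]).** An invariant $G$ is *h-monotone* if, for all $f,g,h\in\mathbb N^n$:

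(i) $f\le g$ and $f\ne g$ imply $G(f)<G(g)$;

(ii) $G(f)\le G(g)$ implies $G(f+h)\le G(g+h)$.

**Definition 2 ([16]).** A problem is in Max Φ if it asks to maximize a linear functional $L(f)\in\mathbb N$ subject to $G(f)\le B$ and $\forall\bar x\,\varphi(\bar x,f(\bar x))$. Here $G$ is h-monotone, $B$ depends only on $\mathfrak D$, and $\varphi(a,k+1)$ implies $\varphi(a,k)$. All of $L,G,B,\varphi$ can be evaluated in polynomial time.

We call $p(f)=L(f)$ the *profit* and put $p_a=p(\chi_a)$. We write $f\preceq g$ for $G(f)\le G(g)$ and $f\prec g$ for $G(f)<G(g)$.

We assume that $0$ is feasible, since otherwise nothing is. Let $s_a$ be the largest $k$ for which $k\chi_a$ is feasible. By (i), $s_a\le B$. A vector $f$ is feasible exactly if $f\le s$ and $G(f)\le B$. Our algorithms first delete all coordinates with $s_a=0$ or $p_a=0$, and return $0$ if none is left.

### 2.2 Generic algorithms

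**Definition 3.** A *generic algorithm* receives $p_1,\dots,p_n$ and $\varepsilon$. It may ask the *queries* "$f\preceq g$?", "$G(f)\le B$?" and "$\varphi(a,k)$?". A *step* is a query, a random choice, an arithmetic or memory operation, or the formation of a sum, difference or multiple of vectors.

All numbers in our algorithms have length polynomial in $1/\varepsilon$ and the size of $\mathfrak D$. Hence each step takes polynomial time. The notation $\tilde O$ hides factors polylogarithmic in these two quantities.

### 2.3 Approximate weights

**Proposition 4.** *If $f\preceq f'$ and $g\preceq g'$, then $f+g\preceq f'+g'$. If $kf\prec kg$ for an integer $k\ge1$, then $f\prec g$.*

*Proof.* As in [16], (ii) gives $f+g\preceq f'+g\preceq f'+g'$. Consequently $g\preceq f$ implies $kg\preceq kf$. □

The next lemma uses the classical method of measuring by multiples.

**Lemma 5.** *Let $v_1,\dots,v_r\in\mathbb N^n$ be nonzero and let $M\ge1$ be an integer. In $O(r\log 2M)$ steps one can find integers $w_1,\dots,w_r\in[1,M]$, one of them equal to $M$, such that for all $x,y\in\mathbb N^r$ and $h\in\mathbb N^n$*

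$$w\cdot x<w\cdot y-|y|\quad\Longrightarrow\quad h+\sum x_iv_i\ \prec\ h+\sum y_iv_i .$$

*If $v_i\preceq2v_j$ for all $i,j$, then every $w_i$ is at least $M/2$.*

*Proof.* Let $v$ be a $\preceq$-largest of the $v_i$. Find by bisection the least $w_i$ with $Mv_i\preceq w_iv$. Then $1\le w_i\le M$, the vector $v$ gets weight $M$, and $(w_i-1)v\prec Mv_i$. Under the hypothesis,

$$M\Big(h+\sum x_iv_i\Big)\preceq Mh+(w\cdot x)v\prec Mh+(w\cdot y-|y|)v\preceq M\Big(h+\sum y_iv_i\Big).$$

Proposition 4 removes the factor $M$. For the last claim, $v\preceq2v_i$ gives $Mv\preceq 2Mv_i\preceq2w_iv$. □

## 3 A nearly quadratic scheme for Max Φ

**Theorem 6.** *There is a generic randomized algorithm that, for every problem in* Max Φ *and every $\varepsilon\in(0,1)$, makes $\tilde O(n+\varepsilon^{-2})$ steps and returns a feasible solution. With probability at least $2/3$ its profit is at least $(1-\varepsilon)\,\mathrm{opt}$.*

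It suffices to reach relative error $O(\varepsilon\log^2(1/\varepsilon))$, because $\varepsilon$ can then be divided by a polylogarithmic factor. We assume that $1/\varepsilon\ge2$ is an integer.

We first pass to a 0-1 problem and dispose of the small items. We then solve the problem for items of similar profit and size. Finally we put the parts together.

**Items.** Find $e_a=\lfloor\log s_a\rfloor$ by doubling and bisection on the exponent. Put $d_a=\max(1,\lfloor\varepsilon2^{e_a}/n\rfloor)$, and find $m_a=\lfloor s_a/d_a\rfloor\le4n/\varepsilon$ by bisection. Rounding each coordinate of an optimal solution down to a multiple of $d_a$ loses at most $\sum_a\varepsilon s_ap_a/n\le\varepsilon\,\mathrm{opt}$.

Split $m_a$ into parts $1,2,4,\dots$ and a remainder, so that the subset sums are exactly $0,\dots,m_a$. Each nonzero part $t$ gives an *item*, the vector $td_a\chi_a$. This takes $\tilde O(n)$ steps and produces $\tilde O(n)$ items, each feasible by itself.

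We identify a set of items with its sum, which is always at most $s$. Let $\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{opt}$ be the largest profit of a feasible set.

Put $\Pi=\max_v p(v)/\varepsilon$. For each item $v$ let $t_v=\lceil\Pi/p(v)\rceil$ and $\tilde p(v)=\Pi/t_v$. Then $p(v)/(1+\varepsilon)\le\tilde p(v)\le p(v)$.

**Lemma 7.** *Sort any set of items by the $\preceq$-order of the vectors $t_vv$. If $X$ is an initial segment and $Y$ is a subset with $\tilde p(X)<\tilde p(Y)$, then $X\preceq Y$.*

*Proof.* We may assume $X\ne\emptyset$. Let $u=t_vv$ for the last item $v$ of $X$, and let $T$ be the product of all $t_v$. We have $Tv\preceq(T/t_v)u$ for $v\in X$, and the reverse relation for $v\notin X$. Hence

$$T\cdot(X\setminus Y)\ \preceq\ \tfrac T\Pi\tilde p(X\setminus Y)\,u\ \prec\ \tfrac T\Pi\tilde p(Y\setminus X)\,u\ \preceq\ T\cdot(Y\setminus X).$$

So $X\setminus Y\prec Y\setminus X$. Now add $X\cap Y$ to both sides. □

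If the set of all items is feasible, we return it. Otherwise let $X$ be the longest feasible initial segment, let $v$ be the next item, and put $V=\max(p(X),p(v))$. By Lemma 7, every feasible $Y$ has $\tilde p(Y)\le\tilde p(X\cup\{v\})\le2V$. Thus $V\le \mathrm{OPT}\le4V$.

Rescale $p$ and $\tilde p$ so that $\varepsilon V=1$. Then
$$1/\varepsilon\le\mathrm{OPT}\le P:=4/\varepsilon ,$$
and we may lose $O(\log^2P)$ units of profit.

**Lists.** A *list* is a family of item sets that contains $\emptyset$. For lists over disjoint ground sets, $S+S'$ consists of all unions $X\cup X'$ with $X\in S$ and $X'\in S'$.

We say that $Y$ *replaces* $X$ *with loss* $e$ if $Y\preceq X$ and $p(Y)\ge p(X)-e$. By Proposition 4, replacements over disjoint ground sets can be combined, and their losses add.

To *trim* a list, delete its infeasible members and keep one $\preceq$-least member for each value of $\lfloor p\rfloor$. At most $P+1$ members remain. The loss for any feasible $X$ grows by at most 1.

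An item is *small* if its profit is less than 1. Let $S_0$ be the list of initial segments of the small items, sorted as in Lemma 7. Given a nonempty feasible set $Y$ of small items, take the longest $X\in S_0$ with $\tilde p(X)<\tilde p(Y)$. Then $X\preceq Y$ and
$$p(X)\ge\tilde p(Y)-1\ge p(Y)-\varepsilon P-1 .$$
So $X$ replaces $Y$ with loss 5.

**Blocks.** A *block* is a set $E$ of items such that, for some $R\ge1$, all $v,v'\in E$ satisfy $R\le p(v)<2R$ and $v\preceq2v'$. Fix a block and an integer $N\ge2$, and put

$$\tau=1+\lceil\log(2NR)\rceil,\qquad D_t=(2N)^{t+1}\quad(0\le t\le\tau),\qquad M=4D_\tau .$$

Lemma 5 gives integer weights $w(v)\in[M/2,M]$ such that, for $X,Y\subseteq E$,

$$X\text{ has at most }N\text{ items and }w(Y)<w(X)-N\quad\Longrightarrow\quad Y\prec X. \tag{1}$$

**Algorithm** `Thin`$_K$. The input is an integer $1\le K\le N$ and a list $S$ over $E$ whose members have at most $N/K$ items. Their profits are at most $H=2NR/K$. The algorithm keeps $\emptyset$ and the members chosen by the following two rules.

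*Hull rule.* Let $h=\lceil\sqrt K\rceil$ and $\mu_0=1/(2NM)$. For each value $y$ of $\lfloor p\rfloor$ on $S$:

1. Take the upper convex hull of the points $(w(X),p(X))$ with $\lfloor p(X)\rfloor=y$, from its left end to its first highest vertex.
2. To an edge with slope $\mu$ and end heights $y_1<y_2$, give the label
$$\big(\lfloor hy_1\rfloor,\ \lfloor hy_2\rfloor,\ \lfloor\log_{1+1/h}\max(\mu,\mu_0)\rfloor\big).$$
3. Keep one member for each end of the chain and for each vertex at which the label changes.

*Plateau rule.* For $0\le t\le\tau$ define

$$\begin{aligned}
c_t(X)&=\lfloor w(X)/D_t\rfloor, & \mathrm{top}_t(c)&=\max\{p(X):X\in S,\ c_t(X)\le c\},\\
\sigma_t(X)&=\mathrm{top}_t(c_t(X))-p(X),\quad & \mathrm{gap}_t(c)&=\mathrm{top}_t(c)-\mathrm{top}_t(c-2)\quad(c\ge2).
\end{aligned}$$

For each $t$, and each value $c\ge2$ of $c_t$ on $S$ with $\gamma:=\mathrm{gap}_t(c)\ge1$:

1. Group the members with $c_t(X)=c$ by the value of $\lfloor\log_{1+1/\gamma}(\sigma_t(X)+\gamma/K)\rfloor$.
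2. Keep one $\preceq$-least member of each group.

**Lemma 8.** *Up to factors polylogarithmic in $NR$ and $|S|$, algorithm* `Thin`$_K$ *takes $|S|$ steps and keeps at most $NR/\sqrt K$ members.*

*Let $S_1,\dots,S_K$ be inputs over pairwise disjoint subsets of $E$, and let $X_j\in S_j$. Then there are $Y_j\in{}$*`Thin`$_K(S_j)$ *such that $\bigcup Y_j$ replaces $X=\bigcup X_j$ with loss 3.*

*Proof.* The algorithm needs only sorting, planar hulls and rounded logarithms. The logarithms are found by repeated squaring and bisection.

The slopes of a hull chain lie in $(0,1)$, since weights are integers. Each component of the label is monotone along the chain. So the hull rule keeps $O(h\log(NM))$ members for each of at most $H+1$ values $y$.

The plateau rule forms $O(\gamma\log(HK))$ groups for a given pair $t,c$. For fixed $t$ the gaps sum to at most $2H$. So this rule keeps $O(\tau H\log(HK))$ members. Since $\log M=O(\log^2(NR))$, the size bound follows.

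**Claim A.** For each $Z\in S$ there are two kept members (possibly equal) with the same value of $\lfloor p\rfloor$, and a convex combination of their points, with weight at most $w(Z)$ and profit at least $p(Z)-1/K$.

The point of $Z$ lies on or below its chain, or it is dominated by the last vertex. So it suffices to show that each maximal run of edges with one label lies at most $1/K$ above its chord. This is clear for a single edge.

In a longer run all vertices have the same $\lfloor hp\rfloor$, so the run rises by less than $1/h$. Let $\mu\ge\mu'$ be its first and last slopes, and let $b\le NM/K$ be its width. Its height above the chord is at most $(\mu-\mu')b$.

- If $\mu'\ge\mu_0$, this is at most $\mu'b/h\le1/h^2\le1/K$.
- If $\mu'<\mu_0$, it is at most $2\mu_0b\le1/K$.

This proves Claim A. We now distinguish two cases.

*Case 1: there are $Z_j\in S_j$ whose union $Z$ has $w(Z)<w(X)-N$ and $p(Z)\ge p(X)-1$.*

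Apply Claim A to each $Z_j$. The $K$ convex combinations have total weight at most $w(Z)$ and total profit at least $p(X)-2$.

Now vary their coefficients in $[0,1]^K$ to maximize the profit subject to this weight bound. This linear program has an optimal vertex with at most one fractional coefficient. Round that coefficient to the lighter member, which loses less than 1. The resulting union $Y$ has $p(Y)\ge p(X)-3$ and $w(Y)\le w(Z)$. By (1), $Y\prec X$.

*Case 2: there are no such $Z_j$.*

Put $\Sigma_t=1+\sum_j\sigma_t(X_j)$, where the quantities for $X_j$ refer to the list $S_j$.

**Claim B.** If $t<\tau$, $Z_j\in S_j$ and $w(Z_j)\le w(X_j)-D_{t+1}$, then $p(Z_j)<\mathrm{top}_t(c_t(X_j))-\Sigma_t$.

For $i\ne j$ choose $Z_i\in S_i$ attaining $\mathrm{top}_t(c_t(X_i))$. Then $w(Z_i)<w(X_i)+D_t$. The union of all $Z_i$, including $Z_j$, has weight at most
$$w(X)+(K-1)D_t-D_{t+1}<w(X)-N .$$
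As we are not in Case 1, its profit is less than $p(X)-1$. Thus $p(Z_j)+\sum_{i\ne j}\sigma_t(X_i)<p(X_j)-1$, which is Claim B.

We may assume that some $X_j$ is nonempty. Its weight is at least $2D_\tau$, so Claim B with $Z_j=\emptyset$ gives $1\le\Sigma_t<H\le2^{\tau-1}$ for all $t<\tau$. Hence there is a $t\le\tau-2$ with
$$\Sigma_{t+1}\le2\Sigma_t .$$
Fix this $t$.

If $X_j$ is empty, let $Y_j=\emptyset$. Otherwise $c=c_{t+1}(X_j)$ is at least 2. Every member of $S_j$ with $c_{t+1}\le c-2$ satisfies the hypothesis of Claim B. Also $\mathrm{top}_t(c_t(X_j))\le\mathrm{top}_{t+1}(c)$, because $D_t$ divides $D_{t+1}$. Therefore
$$\gamma=\mathrm{gap}_{t+1}(c)>\Sigma_t\ge1 .$$

So the plateau rule keeps a member $Y_j\preceq X_j$ from the group of $X_j$. It satisfies
$$\sigma_{t+1}(Y_j)+\gamma/K\le(1+1/\gamma)\big(\sigma_{t+1}(X_j)+\gamma/K\big),$$
and hence
$$p(X_j)-p(Y_j)=\sigma_{t+1}(Y_j)-\sigma_{t+1}(X_j)\le\frac{\sigma_{t+1}(X_j)}{\Sigma_t}+\frac1K .$$

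The total loss is at most $\Sigma_{t+1}/\Sigma_t+1\le3$, and $\bigcup Y_j\preceq X$ by Proposition 4. □

**Algorithm** `Block`. The input is a block $E$ and an integer $1\le k\le P/R$. Choose powers of two $k'\in[k,2k)$ and $\ell\in[8\log P,16\log P)$. Put $N=k'\ell^2$ and compute the weights $w$.

1. Distribute the items independently and uniformly among $k'$ groups.
2. Colour each group $\ell$ times independently, each time uniformly with $\ell^2$ colours.
3. For each group, colouring and colour, form the list consisting of $\emptyset$ and the singletons of that colour.
4. For each group and colouring, add its $\ell^2$ lists along a complete binary tree.
5. For each group, take the union of its $\ell$ resulting lists.
6. Add the $k'$ group lists along a complete binary tree.

Each list in steps 3, 4 and 6 is thinned as soon as it is formed. After $i$ levels of addition its members have at most $2^i$ items, and we use `Thin`$_K$ with $K=N/2^i$.

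**Lemma 9.** `Block` *makes $\tilde O(|E|+(kR)^2)$ steps. For each fixed $X\subseteq E$ with at most $k$ items, its output contains a replacement of $X$ with loss $O(\log P)$, with probability at least $1-P^{-2}$.*

*Proof.* A given group receives $\ell$ or more items of $X$ with probability at most $\binom k\ell k'^{-\ell}\le1/\ell!\le2^{-\ell}$. If it receives fewer, each colouring gives them distinct colours with probability at least $1/2$. So every group has such a colouring, except with probability at most $2k'2^{-\ell}\le P^{-2}$.

Fix one such colouring for each group. Then $X$ is a union of members of $N$ lists from step 3, before thinning, and these lists have disjoint ground sets.

At the level with parameter $K$, the fixed colourings determine exactly $K$ lists over disjoint ground sets. Lemma 8 replaces the current set by a union of members of the thinned lists. The unions of sibling members then belong to the lists of the next level. The total loss is at most $3(1+\log N)=O(\log P)$.

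The weights and steps 1 to 3 cost $\tilde O(|E|+N)$ steps. At the level with parameter $K$ there are at most $\ell K$ additions, each of two lists of size $\tilde O(NR/\sqrt K)$. So each level costs $\tilde O(N^2R^2)=\tilde O((kR)^2)$ steps. □

*Proof (of Theorem 6).* Among the optimal item sets, let $X^*$ be one with the most items. For $R=1,2,4,\dots$ up to $P$, consider the *class* of items with profit in $[R,2R)$.

Sort a class by $\preceq$ and cut it into consecutive parts $E_1,E_2,\dots$. The part $E_t$ starts with the first unused item $u_t$ and contains all later items $v\preceq2u_t$. Each part is a block. Let $F_t=E_1\cup\dots\cup E_{t-2}$.

Suppose that $X^*$ contains an item $v\in E_t$. We claim that it omits at most one item of $F_t$. Two omitted items $v',v''$ would satisfy
$$v'+v''\preceq2u_{t-1}\prec u_t\preceq v\quad\text{and}\quad p(v')+p(v'')\ge2R>p(v),$$
so exchanging $v$ for them would improve $X^*$.

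Since $X^*$ has at most $P/R$ items in the class, it follows that $|F_t|\le P/R$. Call $t$ *relevant* if this inequality holds.

For relevant $t$, put $k_t=\min(|E_t|,\lfloor P/R\rfloor)$. Then $\sum k_t\le3P/R$. Define the following lists:

- $T_t$ is the trimmed output of `Block` on $E_t$ and $k_t$, and $T_0=\{\emptyset\}$;
- $Q_t$ consists of $\emptyset$, $F_t$ and the sets $F_t\setminus\{v\}$ for $v\in F_t$.

The list of the class is
$$\mathrm{trim}\Big(\bigcup_{t\text{ relevant}}\big(Q_t+\mathrm{trim}(T_{t-1}+T_t)\big)\Big).$$

The profits in $T_t$ are $O(k_tR)$, so $|T_t|=O(k_tR)$. With $k_0=0$, the inner sum costs $O((k_{t-1}+k_t)^2R^2)$ steps and has $O((k_{t-1}+k_t)R)$ members after trimming. Also $|Q_t|=O(P/R)$. Summing over $t$ and using Lemma 9, a class with $r$ items costs $\tilde O(r+P^2)$ steps.

Suppose $X^*$ meets the class, and let $E_t$ be the last block that it meets. Then $t$ is relevant and $X^*\cap F_t\in Q_t$. Apply Lemma 9 to $X^*\cap E_t$ and, if $t>1$, to $X^*\cap E_{t-1}$. With probability at least $1-2P^{-2}$, the list of the class contains a replacement for this class's part of $X^*$ with loss $O(\log P)$.

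Finally, add $\mathrm{trim}(S_0)$ and the lists of the nonempty classes, trimming after each addition. Return the most profitable member, which is feasible. The total number of steps is $\tilde O(n+P^2)$. The loss is $O(\log^2P)$, except with probability at most $2(1+\log P)P^{-2}<1/3$. □

## 4 A lower bound for generic algorithms

**Theorem 10.** *Suppose a generic randomized algorithm has relative error at most $\varepsilon<1$ with probability at least $2/3$ on all instances of problems in* Max Φ. *Then it needs $\Omega(n+\min(n,1/\varepsilon)^2)$ queries in the worst case. This holds even if all variables are 0-1 and a query may ask for the value $G(f)$.*

The proof hides a solution in the way $G$ breaks ties.

**Lemma 11.** *Let $\ell:\mathbb N^n\to\mathbb N$ be linear with positive coefficients. Let $\mathcal H\subseteq\mathbb N^n$ be closed downwards, and suppose that $\ell$ is injective on $\mathcal H$. Define $G(f)=2\ell(f)$ for $f\in\mathcal H$, and $G(f)=2\ell(f)+1$ otherwise. Then $G$ is h-monotone.*

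*Proof.* If $\ell(f)<\ell(g)$, then $G(f)<G(g)$. This gives (i), and it gives (ii) when $\ell(f)\ne\ell(g)$.

Now let $G(f)\le G(g)$, $\ell(f)=\ell(g)$ and $f\ne g$. If $g$ were in $\mathcal H$, then $f$ would be too, contrary to injectivity. So $g\notin\mathcal H$, and hence $g+h\notin\mathcal H$. Therefore $G(g+h)=2\ell(f+h)+1\ge G(f+h)$. □

*Proof (of Theorem 10).* Let $r=\min(n,\lfloor1/(5\varepsilon)\rfloor)$. We first prove the bound $\Omega(r^2)$, and may assume that $r$ is large.

Let $\varphi$ allow the values 0 and 1 on coordinates $1,\dots,r$, and only 0 elsewhere. Put $p_i=\ell(\chi_i)=r+i$ and $B=8r$.

A *candidate* is a set $x$ of three distinct indices with sum $r$, identified with its characteristic vector. Thus $\ell(x)=4r$. There are $\Theta(r^2)$ candidates, and no two of them share a pair of indices.

Let $\mathcal H_0=\{0,\chi_1,\dots,\chi_r\}$. Obtain $\mathcal H_x$ by adding $x$ and its three pairs. The function $\ell$ is at most $2r$ on $\mathcal H_0$, and it takes distinct values strictly between $2r$ and $4r$ on the pairs. So Lemma 11 gives h-monotone functions $G_0$ and $G_x$. The $G_x$ describe instances of one problem in Max Φ, whose input structure records $\ell$, $r$ and $x$.

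Under $G_x$, the vector $x$ is feasible and has profit $4r$. Every other feasible vector has profit at most $4r-1<(1-\varepsilon)4r$. So the algorithm must output $x$.

Each vector $f$ satisfies $G_x(f)\ne G_0(f)$ for at most one candidate $x$. Suppose the algorithm asks for at most $q$ values of $G$; any query of Definition 3 can be answered from at most two values. Fix its random choices and answer according to $G_0$. For all but $q$ candidates the run under $G_x$ is identical to this run. So the algorithm succeeds for at most $q+1$ candidates. Averaging over the random choices gives $q=\Omega(r^2)$.

For the bound $\Omega(n)$, allow 0 and 1 on all coordinates. Take $p(f)=\ell(f)=|f|$, $B=2$, $\mathcal H_0=\{0\}$ and $\mathcal H_a=\{0,\chi_a\}$. Under $\mathcal H_a$ the only nonzero feasible vector is $\chi_a$, and the same argument applies. □

## 5 An additive scheme for Max Φ

**Theorem 12.** *For every problem in* Max Φ *and every $\varepsilon\in(0,1)$, a deterministic generic algorithm finds a feasible $f$ with*
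$$p(f)\ge\mathrm{opt}-\varepsilon p_{\max}$$
*in time polynomial in the size of the instance and $1/\varepsilon$.*

We run a dynamic program whose tables might grow exponentially. We show that a large table itself yields a good solution.

Compute $s$ by doubling and bisection, and return it if it is feasible. Otherwise scale the profits so that $p_{\max}=1$, and put
$$\eta=\varepsilon/8,\qquad D=|s|,\qquad M=D+\lceil D^2/\eta\rceil .$$
Apply Lemma 5 to the unit vectors. For $f,f'\le s$ we have:

**(A)** The vectors $0$ and $\chi_a$ are feasible. If $f\preceq f'$ and $f'$ is feasible, then so is $f$.

**(B)** If $f\preceq f'$, then $w(f)\le w(f')+D$.

Walk from $0$ to $s$ in unit steps, filling the coordinates in nondecreasing order of $w_a/p_a$. Bisection finds consecutive vectors $g$ and $g+\chi_b$ on this walk, the first feasible and the second not. Let $\lambda=w_b/p_b$.

Some unit vector has weight $M$ and is feasible. By (A) and (B),
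$$M\le w(g+\chi_b)+D\le\lambda D+D .$$
So $\lambda\ge D/\eta$. Divide all weights by $\lambda$. Now (B) holds with $\eta$ in place of $D$. Moreover $w_a\le p_a$ if $g_a>0$, and $w_a\ge p_a$ if $g_a<s_a$.

We describe solutions by *moves* from $g$.

- If $g_a<s_a$, there is an *up move* that adds $\chi_a$. It may be used $s_a-g_a$ times and has gain $p_a$.
- If $g_a>0$, there is a *down move* that subtracts $\chi_a$. It may be used $g_a$ times and has gain $-p_a$.

Either move has penalty $|w_a-p_a|$. Let $\nu\le n+1$ be the number of moves, and let $u\in\mathbb N^\nu$ list their bounds. For $x$ in the real box $[0,u]$, let $q(x)$ be the total gain and $\rho(x)\ge0$ the total penalty.

An integer point $x$ of the box gives a vector $0\le f_x\le s$ with
$$p(f_x)=p(g)+q(x),\qquad w(f_x)=w(g)+q(x)+\rho(x).$$
Every integer vector between $0$ and $s$ arises in this way. Let $f_{x^*}$ be optimal. By (A) and (B),

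$$f_x\text{ infeasible}\quad\Longrightarrow\quad q(x^*)+\rho(x^*)\le q(x)+\rho(x)+\eta. \tag{2}$$

Apply (2) to $g+\chi_b$, and note that $q(x^*)\ge0$. This shows that $q(x^*)$ and $\rho(x^*)$ lie in $[0,2]$.

Write each bound $u_i$ as a sum of $1,2,4,\dots,2^{J_i}$, each power occurring once or twice. A summand $2^j$ gives a *piece of size $2^j$*, namely $2^j$ times the $i$-th unit vector. The subset sums of the pieces are exactly the integer points of the box. List the pieces as $y_1,\dots,y_N$ in order of nonincreasing size.

Let $Y_t=\{\sum_{i>t}\alpha_iy_i:0\le\alpha_i\le1\}$. A subset sum $x$ of $y_1,\dots,y_t$ is *promising* at stage $t$ if some $y\in Y_t$ satisfies
$$|q(x+y)|\le3\quad\text{and}\quad\rho(x+y)\le3 .$$
Linear programming decides this and finds $y$.

Since cancellation is unavailable, partial solutions must be compared through vectors that only grow. Put $\pi_t(x)=f_{x+d_t}$, where $d_t$ is the sum of the down pieces among $y_{t+1},\dots,y_N$. Then $\pi_N(x)=f_x$. For $\alpha\in\{0,1\}$, the vector $\pi_t(x+\alpha y_t)-\pi_{t-1}(x)$ is nonnegative and does not depend on $x$. Hence:

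**(C)** If $\pi_{t-1}(x)\preceq\pi_{t-1}(x')$, then $\pi_t(x+\alpha y_t)\preceq\pi_t(x'+\alpha y_t)$.

**Algorithm** `AbsSol`. Let $\delta=\varepsilon/(2N)$, $\Lambda=2(\nu+4)/\eta$ and $S_0=\{0\}$.

1. For $t=1,\dots,N$:
   - (a) Take the promising members of $S_{t-1}+\{0,y_t\}$.
   - (b) For each value of $\lfloor q(x)/\delta\rfloor$, put one of them with $\preceq$-least $\pi_t(x)$ into $S_t$.
   - (c) If $|S_t|>(15\nu/\eta)(\Lambda/\delta+2)$, stop with an *overflow*.
2. Return the most profitable feasible $f_x$ with $x\in S_N$.

**Lemma 13.** *If there is no overflow, the output has profit at least $\mathrm{opt}-\varepsilon/2$.*

*Proof.* Write $x^*=\sum\alpha_iy_i$ with $\alpha_i\in\{0,1\}$, and let $x^*_t$ be the sum of the first $t$ terms. We show by induction that some $x_t\in S_t$ satisfies
$$\pi_t(x_t)\preceq\pi_t(x^*_t)\quad\text{and}\quad|q(x_t)-q(x^*_t)|\le t\delta .$$
This is clear for $t=0$.

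For the step, let $x=x_{t-1}+\alpha_ty_t$. By (C), $\pi_t(x)\preceq\pi_t(x^*_t)$. Then (B) gives
$$q(x)+\rho(x)\le q(x^*_t)+\rho(x^*_t)+\eta .$$
As $|q(x)-q(x^*_t)|\le(t-1)\delta\le1/2$, we get $\rho(x)\le\rho(x^*_t)+1$. So $y=x^*-x^*_t$ shows that $x$ is promising. Let $x_t$ be the member kept for the value $\lfloor q(x)/\delta\rfloor$.

At the end $f_{x_N}\preceq f_{x^*}$, so $f_{x_N}$ is feasible. It loses at most $N\delta=\varepsilon/2$. □

**Lemma 14.** *After an overflow, a feasible solution of profit at least $\mathrm{opt}-\varepsilon$ can be found in polynomial time.*

*Proof.* Let the overflow occur at stage $t$, and let $y_t$ have size $2^j$. All members of $S_t$ are divisible by $2^j$. The remaining pieces have total size less than $4\nu2^j$. So every promising $x$ satisfies $|q(x)|\le 4\nu2^j+3\le7\nu2^j$.

Cover this range by at most $15\nu/\eta$ intervals of length $\eta2^j$. One interval contains the gains of more than $\Lambda/\delta+2$ members, and these members have distinct values of $\lfloor q/\delta\rfloor$. Hence there are $x,x'\in S_t$ with
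$$\Lambda\le q(x')-q(x)\le\eta2^j .$$
The vector $z=(x'-x)/2^j$ is integral, and $0<q(z)\le\eta$.

Let $\bar y\in Y_t$ be the average of two vectors showing that $x$ and $x'$ are promising. The points $x+\bar y$ and $x'+\bar y$ lie in the box. Their penalties sum to at most 6, and their midpoint has $|q|\le3$. Therefore
$$q(x+\bar y)\le3-\Lambda/2,\qquad q(x'+\bar y)\ge\Lambda/2-3 .$$

Rounding coordinatewise, define
$$\xi_i=\lfloor\eta(x+\bar y)\rfloor+iz,\qquad 0\le i\le I=\lfloor\eta2^j\rfloor .$$
Each $\xi_i$ is the floor of a point on the segment from $\eta(x+\bar y)$ to $\eta(x'+\bar y)$. So $\xi_i$ lies in the box and $\rho(\xi_i)\le6\eta$. Rounding changes $q$ by at most $\nu$, so
$$q(\xi_0)\le\eta(3-\Lambda/2)+\nu<-3,\qquad q(\xi_I)\ge\eta(\Lambda/2-3)-\eta-\nu>3 .$$

By (2), $f_{\xi_0}$ is feasible. Since $q(x^*)\le2$, $f_{\xi_I}$ is infeasible. Bisection finds an $i$ with $f_{\xi_i}$ feasible and $f_{\xi_{i+1}}$ infeasible. By (2) again,
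$$q(x^*)\le q(\xi_{i+1})+7\eta\le q(\xi_i)+8\eta=q(\xi_i)+\varepsilon .\qquad\square$$

*Proof (of Theorem 12).* We have $N=O(n\log(B+2))$, and step 1(c) keeps all tables polynomial. The claim follows from Lemmas 13 and 14. □

*Remark.* Profits are integers, so $\varepsilon=1/(p_{\max}+1)$ gives an exact solution. Every problem in Max Φ can thus be solved in time polynomial in its size and $p_{\max}$. The bound in [16, Theorem 12] is polynomial in the optimum instead. For linear $G$, much faster exact algorithms of this kind are known [19,21].

## 6 The class Min Φ

The class Min Φ of [16] asks to minimize $L(g)$ subject to $\psi$ and $I(g)\ge B$, where $I$ is linear. For the additive scheme, h-monotonicity suffices. This includes the linear case, after deleting the coordinates at which $I$ has coefficient zero.

**Theorem 15.** *Let $L,B,\varphi$ be as in Definition 2, and let $I$ be h-monotone and computable in polynomial time. The problem*
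$$\min_g\{L(g): I(g)\ge B\ \wedge\ \forall\bar x\,\varphi(\bar x,g(\bar x))\}$$
*has a deterministic scheme with absolute error at most $\varepsilon\max_a L(\chi_a)$, running in time polynomial in the size of the instance and $1/\varepsilon$. It also has an FPTAS.*

*Proof.* Let $s_a$ be the largest $k\le B$ with $\varphi(a,k)$; if there is none, the instance is infeasible. Since $I(B\chi_a)\ge B$, it suffices to consider $g\le s$. We may assume that $s$ is feasible.

Substitute $f=s-g$, so that the task is to maximize $p(f)$. Call $f$ feasible if $s-f$ is. Write $f\preceq f'$ if $I(s-f)\ge I(s-f')$. Fix $f_a=0$ whenever $s_a=0$, $p_a=0$ or $\chi_a$ is infeasible, and work with the remaining coordinates.

Once $s$ is known, the proof of Theorem 12 uses only that $\preceq$ is a total preorder with properties (A), (B) and (C).

- Property (A) is immediate.
- For (B), apply Lemma 5 to $I$ and the remaining unit vectors, with $h$ the fixed part of $s$.
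- For (C), let $d_t$ be the sum of the remaining *up* pieces. Then $s-\pi_t(x+\alpha y_t)$ arises from $s-\pi_{t-1}(x)$ by adding a nonnegative vector that does not depend on $x$. So (C) follows from (ii) for $I$.

The substitution preserves absolute errors, which proves the first claim.

For the FPTAS, run the scheme once for each $c\in\{0,p_1,\dots,p_n\}$, forcing $g_a=0$ whenever $p_a>c$. Return the best feasible result. In one of these runs, $c$ is the largest coefficient used by an optimal solution, or 0 if it uses none. That run has error at most $\varepsilon c\le\varepsilon\,\mathrm{opt}$. □
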